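\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\att}{\operatorname{att}}
\newcommand{\hid}{\operatorname{hid}}
\newcommand{\mult}{\operatorname{mult}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\pol}{\operatorname{pol}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\MRAp}{\ensuremath{\mathrm{MRA}^{+}}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}

\begin{document}

\title{The inherent multiplicity of SPARQL patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how few copies of an answer a SPARQL pattern can be rewritten to return, if its set of answers must be kept and DISTINCT is not available. For monotone patterns, and for FILTER-free patterns over graphs in which no triple repeats a term, we determine the optimal worst-case multiplicity of a nonempty answer up to a constant factor, and we construct a rewriting that attains it. For conjunctive patterns the optimal exponent is a computable rational number. Adding the EXCEPT ALL operator of SQL can lower this exponent, by a factor of at most the arity, and sometimes below the natural entropic bound. It is undecidable whether it lowers the exponent of a given conjunctive pattern.
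\end{abstract}

\section{Introduction}

An RDF graph is a set, so every duplicate in the result of a SPARQL query is produced by the query. Angles and Gutierrez~\cite{AG} identified the operators that govern these duplicates. The patterns built with AND, UNION, OPTIONAL, FILTER, MINUS and SELECT correspond to a \emph{Multiset Relational Algebra} (MRA) with selection, projection, join, arithmetic union and filter difference. They also correspond to non-recursive Datalog with safe negation, where a multiplicity is a number of derivation trees. Two familiar operators are absent from this algebra: duplicate elimination ({\tt DISTINCT}) and arithmetic difference ({\tt EXCEPT ALL}).

Some duplicates can be removed without them. Consider the pattern
\begin{center}
{\tt SELECT ?x \{ ?x p ?y . ?y p ?z . ?z p ?w \}}.
\end{center}
On a graph with $N$ triples it can return $\Theta(N^2)$ copies of one answer. Using MINUS twice, we can keep the triples {\tt ?x p ?y} that start a path of length three, and project these on {\tt ?x}. The answers are the same, and each now occurs at most $N$ times. No pattern does asymptotically better. The value of {\tt ?x} has to be read from some triple, and a pattern cannot prefer one of many symmetric triples.

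This suggests a question: \emph{how many duplicates are inherent in a query, and how does their number depend on the multiset operators at hand?} Since multiplicities count derivation trees, this is the analogue for queries of the inherent ambiguity of a context-free language~\cite{Parikh}. Earlier work on multiset algebras~\cite{Albert,LW,CGL} determines which operators are definable from which others. As far as we know, it does not measure how closely a language without duplicate elimination can approach it.

For a conjunctive pattern the answer in MRA is simple to state. Choose atoms that together contain all output variables, and compute the fractional edge cover number of the other variables in those atoms. If $\rho$ is the least value over all choices, then the inherent multiplicity is $\Theta(N^{\rho})$.

Arithmetic difference changes the answer, because it lets a query compare two counts and keep only its most frequent witnesses. An example is the \emph{ring}
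\[
\pi_{x_1,x_2,x_3,x_4}\Big(\mathop{\bowtie}_{i\in\mathbb Z/4}\;
R(y_i,y_{i+1})\bowtie R(x_i,y_i)\bowtie R(x_i,y_{i+1})\Big),
\]
where $R(u,v)$ stands for the triple pattern $(u,{\tt p},v)$. Its inherent multiplicity is $\Theta(N^2)$ in MRA and $\Theta(N^{4/3})$ once {\tt EXCEPT ALL} is allowed. Table~\ref{table} collects the results for conjunctive queries.

\begin{table}[t]
\centering
\caption{The least worst-case number of copies of one answer, over all rewritings of a conjunctive query, on databases with at most $N$ facts. The parameters $\lin$, $\ent$ and $\pol$ are defined in Section~\ref{sec:plus}.\smallskip}
\label{table}
\begin{tabular}{|l|c|l|}
\hline
Query & MRA, SPARQL & MRA with {\tt EXCEPT ALL}\\ \hline\hline
The path above & $\Theta(N)$ & $\Theta(N)$\\ \hline
The ring & $\Theta(N^2)$ & $\Theta(N^{4/3})$\\ \hline
Two diamonds (Theorem~\ref{thm:diamond}) & $\Theta(N^{3/2})$ & $\Theta(N^{5/4})$, although $\ent>5/4$\\ \hline
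Forests (Theorem~\ref{thm:forest}) & $\Theta(N^{\rho})$ & $\Theta(N^{\pol})$\\ \hline
Any conjunctive query & $\Theta(N^{\rho})$ & exponent between $\lin$ and $\ent$\\ \hline
\end{tabular}
\end{table}

\paragraph{Contributions.}
Throughout, the stored data is a set and answers bind at least one variable.
\begin{itemize}
\item We construct inside MRA a substitute for DISTINCT that is optimal, up to a constant factor, for every monotone pattern. It is also optimal for every FILTER-free pattern, with any nesting of OPTIONAL and MINUS, over graphs in which no triple repeats a term. In both cases we give the exact exponent (Theorem~\ref{thm:main}).
\item For conjunctive queries we bound the exponent in the presence of {\tt EXCEPT ALL} by linear ranks from below and by entropies from above (Theorem~\ref{thm:bounds}). The operator divides the exponent by at most the arity, and this factor is tight (Theorem~\ref{thm:gain}). We find the exponent exactly when the non-output variables form a forest (Theorem~\ref{thm:forest}), and we show that in general the entropic bound is not the answer (Theorem~\ref{thm:diamond}).
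\item We prove that no algorithm decides whether {\tt EXCEPT ALL} lowers the exponent of a conjunctive query, even over one binary relation (Theorem~\ref{thm:undec}). The proof uses a theorem on matroids due to K\"uhne and Yashfe~\cite{KY} and Yashfe~\cite{Yashfe}.
\end{itemize}

Section~\ref{sec:prelim} fixes the languages and the notation. Section~\ref{sec:mra} treats MRA, Section~\ref{sec:plus} adds arithmetic difference, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:related} compares the results with earlier work and states what remains open.

%=====================================================================
\section{Patterns and multiset algebras}
\label{sec:prelim}

\paragraph{Databases.}
Fix a finite schema of maximum arity $r$ and an infinite domain of values. A \emph{database} $D$ is a finite set of facts, and $|D|$ is their number. An RDF graph is a database with one ternary relation; we allow any term in any position. A database is \emph{loop-free} if no value occurs twice in one fact.

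\paragraph{Multiset algebras.}
An expression $E$ has a finite set $\att(E)$ of variables, called its attributes. A \emph{tuple} $t$ assigns values to them, and $E^D(t)$ is its multiplicity over $D$. We write $t\in E^D$ when $E^D(t)>0$. The expressions of MRA are as follows.
\begin{itemize}
\item An atom $\alpha=R(u_1,\dots,u_j)$, where each $u_i$ is a variable or a constant and at least one is a variable. Here $\alpha^D(t)$ is $1$ if $t(\alpha)\in D$ and $0$ otherwise.
\item $\sigma_\varphi(E)$, where $\varphi$ is a Boolean combination of equalities among attributes and constants. It keeps the tuples that satisfy $\varphi$, with their multiplicities.
\item $E\bowtie F$, with multiplicity $E^D(t|_{\att(E)})\cdot F^D(t|_{\att(F)})$.
\item $\pi_X(E)$, where the multiplicity of $t$ is the sum of $E^D(s)$ over the extensions $s$ of $t$.
\item $E\uplus F$ and $E\setminus F$, where $\att(E)=\att(F)$. The first adds multiplicities. The second keeps the tuples of $E^D$ that are not in $F^D$, with their multiplicities.
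\end{itemize}
The semijoin
\[
E\ltimes F=E\setminus\big(E\setminus\pi_{\att(E)}(E\bowtie F)\big)
\]
keeps the tuples of $E$ that join with $F$, with the multiplicities they have in $E$.

The algebra \MRAp{} also has the arithmetic difference $E\monus F$, with multiplicity $\max(0,E^D(t)-F^D(t))$. It therefore contains the two lattice operators: the intersection $E\monus(E\monus F)$ takes the minimum of the multiplicities, and the union $E\uplus(F\monus E)$ takes the maximum.

Two properties follow by induction in both algebras. Every value of a tuple in $E^D$ occurs in $D$. Expressions are \emph{generic}: $E^{gD}(gt)=E^D(t)$ for every permutation $g$ of the domain that fixes the constants of $E$.

A \emph{conjunctive query} is an expression $\pi_X(\alpha_1\bowtie\dots\bowtie\alpha_m)$, where the $\alpha_i$ are atoms and $X\neq\emptyset$. Its \emph{output} variables are those in $X$, and its other variables are \emph{hidden}.

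\paragraph{SPARQL patterns.}
A \emph{pattern} is built from triple patterns with the six operators listed in the introduction, under the multiset semantics of~\cite[Section~2]{AG}. The translations in that paper change the representation of the data. In particular, the translation to Datalog lists every term of the graph once, and with such a table DISTINCT is just a semijoin. We therefore record a version of the correspondence that leaves the graph unchanged.

\begin{lemma}
\label{lem:sparql}
For every pattern $P$ and set $W$ of its variables there is an MRA expression $P_W$ that returns, on every graph, the solutions of $P$ with domain $W$, with their multiplicities. If $P$ has no FILTER, then $P_W$ has no selection. Conversely, an MRA expression over graphs in which every subexpression has an attribute can be written as a pattern.
\end{lemma}

\begin{proof}
We use induction on $P$. An empty result is expressed as $E\setminus E$. Triple patterns and UNION are immediate. For AND take the sum $\uplus$ of the joins $P_{W_1}\bowtie Q_{W_2}$ with $W_1\cup W_2=W$. For a projection on $V$ take the sum of the expressions $\pi_W(P_{W'})$ with $W'\cap V=W$. Once the domain is fixed, every boundness test and every error in an atomic condition is determined, so FILTER becomes a selection.

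For MINUS, remove from $P_W$ the tuples of $\pi_W(P_W\bowtie Q_{W'})$, for each $W'$ that meets $W$. For OPTIONAL, remove them for all $W'$, and add the expression for AND. If the OPTIONAL has a condition, it is first applied to each of these joins.

For the converse, MINUS agrees with $\setminus$ when all solutions on both sides have the same nonempty domain. The other operators have direct counterparts.
\end{proof}

We study a pattern one nonempty domain $W$ at a time, and so we work with the algebra from now on.

\begin{definition}
An expression $E$ is a \emph{rewriting} of $P$ if $\att(E)=\att(P)$ and $t\in E^D\Leftrightarrow t\in P^D$ for all $D$ and $t$. Its \emph{worst-case multiplicity} is
\[
\mult_E(N)=\max\{E^D(t): |D|\le N,\ t\text{ a tuple}\}.
\]
\end{definition}

\paragraph{Polymatroids.}
A \emph{polymatroid} on a finite set $Y$ is a monotone submodular function $h:2^Y\to\mathbb R$ with $h(\emptyset)=0$. We write $h(ab)$ for $h(\{a,b\})$. It is \emph{entropic} if there are finitely valued random variables indexed by $Y$ such that $h(S)$ is the joint entropy, in bits, of those in $S$. Limits of entropic polymatroids are \emph{almost entropic}, and they form a closed convex cone~\cite{Yeung}.

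A polymatroid is \emph{linear} if $h(S)=\dim\sum_{y\in S}W_y$ for subspaces $W_y$ of a finite-dimensional vector space. The field can be taken to be finite~\cite{Rado}, so a positive multiple of $h$ is linear over some prime field $\mathbb F_p$.

A \emph{fractional cover} of a set $S$ by sets $e_1,\dots,e_m$ consists of weights $w_i\ge0$ such that $\sum_{i:\,y\in e_i}w_i\ge1$ for all $y\in S$. The least total weight is denoted $\rho^*(S)$. Shearer's inequality states that $h(S)\le\sum_i w_i h(e_i)$ for every fractional cover and every entropic $h$~\cite{CGFS,AGM}.

%=====================================================================
\section{Inherent multiplicity in MRA}
\label{sec:mra}

In this section we define the exponent $\rho$, construct a rewriting that attains it, and prove the matching lower bound. Fix an MRA expression $P$ that has an answer on some database. Let $X=\att(P)$, assume $k=|X|\ge1$, and let $K$ be the set of constants of $P$.

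\subsection{Covers and blow-ups}

Let $t$ be a tuple over $X$ whose values occur in $D$. A value of $D$ is \emph{hidden} if it belongs neither to $t$ nor to $K$. For $C\subseteq D$, let $\hid(C)$ be the set of hidden values that occur in $C$. We call $C$ a \emph{cover} of $t$ if every value of $t$ occurs in $C$.

\begin{definition}
With fractional covers taken by all the facts of $D$, put
\[
\rho(D,t)=\min_{C\text{ a cover of }t}\rho^*(\hid(C)),
\qquad
\rho(P)=\max\{\rho(D,t): t\in P^D\}.
\]
\end{definition}

The minimum is attained by a cover with at most $k$ facts, and hence at most $kr$ hidden values. The number $\rho^*(\hid(C))$ depends only on which subsets of $\hid(C)$ are cut out by facts. So $\rho(D,t)$ takes finitely many rational values, and the maximum exists.

For each hidden value $b$ choose fresh values $b_1,b_2,\dots$, its \emph{clones}. Let $n$ assign a positive integer to each hidden value. The \emph{blow-up} $D[n]$ consists of the facts obtained as follows: take a fact of $D$, choose an index $i(b)\le n(b)$ for each hidden value $b$ in it, and replace all occurrences of $b$ by $b_{i(b)}$. We call $P$ \emph{clonable} if $t\in P^D$ implies $t\in P^{D[n]}$ for all $n$. By genericity this does not depend on the choice of the fresh values.

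A blow-up of a loop-free database is loop-free. The phrase \emph{over loop-free databases} means that only these databases are considered in the definitions of rewriting, $\mult$, $\rho(P)$ and clonability.

\begin{lemma}
\label{lem:clonable}
If $P$ is monotone, that is, if adding facts never removes an answer, then $P$ is clonable. If $P$ has no selection, then $P$ is clonable over loop-free databases.
\end{lemma}

\begin{proof}
The clones of index $1$ form a copy of $D$ inside $D[n]$. This gives the first claim.

For the second, let $\gamma$ map each clone $b_i$ to $b$ and fix the other values of $D[n]$. We show that $s\in E^{D[n]}\Leftrightarrow\gamma s\in E^D$, for each subexpression $E$ of $P$ and each tuple $s$ of values of $D[n]$. This holds for atoms, since the constants of $P$ are not cloned and each position of a loop-free fact is cloned independently. It is preserved by join, union and difference. It is preserved by projection because $\gamma$ maps onto the values of $D$. Finally, $\gamma t=t$.
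\end{proof}

\subsection{A substitute for DISTINCT}

A \emph{guard} is an expression
\[
G=\pi_X\big(\sigma_\varphi(\alpha_1\bowtie\dots\bowtie\alpha_j)\ltimes(\alpha_1\bowtie\dots\bowtie\alpha_m)\big),
\qquad j\le m.
\]
Here the $\alpha_i$ are atoms with constants in $K$, the first $j$ of them together contain $X$, and $\varphi$ is a possibly empty conjunction of equalities among elements of $X\cup K$. Let $Y_G$ consist of the variables of $\alpha_1,\dots,\alpha_j$ outside $X$. The \emph{weight} of $G$ is $\rho^*(Y_G)$, where all $m$ atoms may be used in the fractional cover.

\begin{lemma}
\label{lem:guard}
A guard $G$ of weight $w$ satisfies $G^D(t)\le|D|^{w}$ on every nonempty database.
\end{lemma}

\begin{proof}
Suppose $t\in G^D$. A join of atoms has no duplicates, so $G^D(t)$ is the number of assignments to $Y_G$ that extend, together with $t$, to an assignment satisfying all $m$ atoms. Choose one such extension for each, and let $h$ be the entropy function of the uniform distribution on the chosen extensions. Then $h(Y_G)=\log G^D(t)$, while the variables of each atom have entropy at most $\log|D|$. Shearer's inequality gives the bound.
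\end{proof}

\begin{lemma}
\label{lem:universal}
From $X$, $K$ and the schema one can compute an MRA expression $U$ such that
$1\le U^D(t)\le|D|^{\rho(D,t)}$ for every $D$ and every tuple $t$ over $X$ whose values occur in $D$.
\end{lemma}

\begin{proof}
Up to renaming variables outside $X$, there are finitely many guards with $j=k$ and $m\le k+2^{kr}$. List them as $G_1,G_2,\dots$ by nondecreasing weight, and put
\[
U=G_1\uplus(G_2\setminus G_1)\uplus\big(G_3\setminus(G_1\uplus G_2)\big)\uplus\cdots.
\]
A tuple receives its multiplicity from the first guard that returns it. By Lemma~\ref{lem:guard}, it suffices to find a listed guard of weight at most $\rho(D,t)$ that returns $t$.

Take an optimal cover of the form $C=\{f_x:x\in X\}$, where $f_x$ contains $t(x)$. Define a map $\theta$ on the values of $D$. It fixes those in $K$, sends every other value of $t$ to an attribute that carries it, and sends the hidden values to distinct new variables. Obtain $\alpha_x$ from $\theta(f_x)$ by replacing one occurrence of $\theta(t(x))$ with $x$. These are the first $k$ atoms, and $\varphi$ is the conjunction of the equalities $x=\theta(t(x))$. For each nonempty subset of $\hid(C)$ that is cut out by a fact, choose one such fact $f$ and add the atom $\theta(f)$. The resulting guard returns $t$ and has weight $\rho^*(\hid(C))$.
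\end{proof}

Thus $P^*=U\ltimes P$ is a rewriting of $P$ with $\mult_{P^*}(N)\le N^{\rho(P)}$. In SPARQL it reads $U$ MINUS ($U$ MINUS $P$), where $P$ is first filtered to its solutions with domain $X$.

\subsection{The lower bound}

Let $\Gamma$ be a finite group of permutations of the domain that map a database $D$ onto itself. For a tuple $s$ and a set $F\subseteq D$, let $\Gamma_{s,F}$ be the subgroup that fixes every value occurring in $s$ or in $F$. Write $\Gamma_s=\Gamma_{s,\emptyset}$, and put
\[
[s;F]=|\Gamma_s|/|\Gamma_{s,F}|.
\]

\begin{lemma}
\label{lem:index}
If the tuples $s_1,s_2$ agree on their common attributes, then
\begin{equation}
\label{eq:join}
[s_1\cup s_2;F_1\cup F_2]\le[s_1;F_1]\cdot[s_2;F_2].
\end{equation}
If $s'$ extends $s$, and $\Gamma_s s'$ denotes its orbit under $\Gamma_s$, then
\begin{equation}
\label{eq:proj}
[s;F]\le|\Gamma_s s'|\cdot[s';F].
\end{equation}
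\end{lemma}

\begin{proof}
The number $[s;F]$ is the size of the $\Gamma_s$-orbit of $F$, viewed as a list of facts. The orbit of a pair of lists under $\Gamma_{s_1}\cap\Gamma_{s_2}$ lies in the product of their orbits under $\Gamma_{s_1}$ and $\Gamma_{s_2}$. This gives~(\ref{eq:join}). The right side of~(\ref{eq:proj}) equals $|\Gamma_s|/|\Gamma_{s',F}|$, and $\Gamma_{s',F}\subseteq\Gamma_{s,F}$.
\end{proof}

Different covers are expensive in different blow-ups. The next proof shows that an MRA expression must pay for one and the same cover in all large blow-ups. We can then choose the blow-up to suit that cover.

\begin{lemma}
\label{lem:lower}
Let $P$ be clonable and let $t\in P^D$. Let $E$ be a rewriting of $P$ built with the operators of MRA and the lattice union. Then $\mult_E(N)=\Omega(N^{\rho(D,t)})$, and the bound is witnessed by blow-ups of $D$.
\end{lemma}

\begin{proof}
Choose the clones to be different from the constants of $E$. Let $m$ be the largest number of attributes of a subexpression of $E$, and let $D_0$ be the blow-up with $m$ clones of each hidden value. We consider only functions $n\ge m$, so that $D_0\subseteq D[n]$. The group of $D[n]$ will be the one that permutes the $n(b)$ clones of each $b$ arbitrarily and independently. Write $[s;F]_n$ for the corresponding index. Let $E'$ be a subexpression of $E$.

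\emph{Claim 1. A tuple $s$ of values of $D_0$ belongs to $E'^{D_0}$ if and only if it belongs to $E'^{D[n]}$.}

For atoms this holds because $D_0$ consists of the facts of $D[n]$ in which all clones have index at most $m$. The only inductive step that needs an argument is projection. An extension of $s$ over $D[n]$ has at most $m$ values. A permutation of the clones that fixes $s$ therefore moves it into $D_0$, and we apply genericity and the induction hypothesis.

\emph{Claim 2. If $s\in E'^{D_0}$, then there is a set $F\subseteq D_0$ that contains all values of $s$ and satisfies $E'^{D[n]}(s)\ge[s;F]_n$ for every $n\ge m$.}

For an atom $\alpha$ take $F=\{s(\alpha)\}$, so that $[s;F]_n=1$. For a selection keep the set given by the operand. For either union, use an operand that contains $s$ over $D_0$. For $E_1\setminus E_2$ use the set given by $E_1$; by Claim~1, $s$ is absent from $E_2^{D[n]}$ for every $n$. For a join take the union of the two sets and apply~(\ref{eq:join}). For a projection of $E_1$, choose an extension $s'\in E_1^{D_0}$ of $s$ and use its set. All tuples in $\Gamma_s s'$ extend $s$ and have the same multiplicity as $s'$, so~(\ref{eq:proj}) applies.

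Now apply Claim~2 to $E$ and $t$, which is possible since $P$ is clonable. The facts of $D$ from which $F$ was obtained form a cover $C$ of $t$. The set $F$ contains a clone of every $b\in\hid(C)$, and the whole group fixes $t$. Hence
\[
E^{D[n]}(t)\ \ge\prod_{b\in\hid(C)}n(b)\qquad\text{for all }n\ge m.
\]
By linear programming duality, there are weights $v_b\ge0$ on $\hid(C)$ with total $\rho^*(\hid(C))$ whose sum over the distinct values of any fact of $D$ is at most $1$. Give the other hidden values weight $0$. For a real number $M\ge1$ put $n(b)=m\lceil M^{v_b}\rceil$. Then $|D[n]|\le|D|(2m)^rM$, and $E^{D[n]}(t)\ge M^{\rho(D,t)}$.
\end{proof}

Lemmas~\ref{lem:clonable}, \ref{lem:universal} and~\ref{lem:lower} together give the main result of this section.

\begin{theorem}
\label{thm:main}
Let $P$ be a satisfiable MRA expression with at least one attribute. Suppose that $P$ is clonable, as is the case when it is monotone. Then
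\[
\mult_{P^*}(N)\le N^{\rho(P)},
\]
and every MRA rewriting $E$ of $P$ has $\mult_E(N)=\Omega(N^{\rho(P)})$, even if $E$ may use the lattice union. The same statement holds over loop-free databases, where every expression without selection is clonable.
\end{theorem}

Some hypothesis on $P$ is needed. The expression
\[
\pi_xR(x,y)\setminus\pi_x\sigma_{y\ne z}(R(x,y)\bowtie R(x,z))
\]
has no duplicates, although its value of $\rho$ is $1$.

For a conjunctive query, a \emph{cover} is a set $C$ of its atoms that contains all output variables, and $\hid(C)$ is the set of hidden variables in $C$.

\begin{corollary}
\label{cor:cq}
For a conjunctive query $q$ we have $\rho(q)=\min_C\rho^*(\hid(C))$, where $C$ ranges over the covers and fractional covers use all atoms of $q$. For a union of conjunctive queries, $\rho$ is the maximum over the members. Such a union has a duplicate-free MRA rewriting if and only if, in every member, each output variable occurs in an atom without hidden variables. Otherwise every MRA rewriting has worst-case multiplicity $\Omega(N)$.
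\end{corollary}

\begin{proof}
Let $\lambda$ be the claimed value. Read the atoms of a member as a database, with its variables as fresh values. This shows that $\rho\ge\lambda$. Each member has a rewriting that is a guard whose first atoms form an optimal cover. The sum of these guards has worst-case multiplicity $O(N^\lambda)$, so $\rho\le\lambda$ by Theorem~\ref{thm:main}. The remaining claims follow from that theorem, since $\rho^*(S)\ge1$ whenever $S\ne\emptyset$.
\end{proof}

%=====================================================================
\section{Inherent multiplicity with arithmetic difference}
\label{sec:plus}

We now allow rewritings in \MRAp. Let $q$ be a conjunctive query with output variables $X$ and a nonempty set $Y$ of hidden variables. A \emph{match} is an assignment to $X\cup Y$ that satisfies all its atoms.

\begin{definition}
The exponent $\rho^+(q)$ is the infimum of the numbers $\lambda$ such that $q$ has an \MRAp{} rewriting of worst-case multiplicity $O(N^\lambda)$. For a nonzero polymatroid $h$ on $Y$, let
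\[
\val_q(h)=\frac{\min\{h(\hid(C)):C\text{ a cover of }q\}}{\max\{h(\hid(\alpha)):\alpha\text{ an atom of }q\}}.
\]
Let $\lin(q)$, $\ent(q)$ and $\pol(q)$ be the suprema of $\val_q$ over the linear polymatroids, the entropic polymatroids and all polymatroids, respectively.
\end{definition}

Clearly $\rho^+(q)\le\rho(q)$ and $\ent(q)\le\pol(q)$.

\subsection{Keeping the most frequent witnesses}

For $t\in q^D$, let $h_{D,t}$ be the entropy function on $Y$ of a uniformly random match that extends $t$. Every atom satisfies $h_{D,t}(\hid(\alpha))\le\log|D|$.

\begin{lemma}
\label{lem:mode}
From $q$ one can compute an \MRAp{} rewriting $q^+$ such that, for all $t\in q^D$,
\[
\log\,(q^+)^D(t)\ \le\ \min_C\,h_{D,t}(\hid(C)).
\]
\end{lemma}

\begin{proof}
Let $J$ be the join of all atoms of $q$. For a cover $C$ put
\[
A=\Big(\mathop{\bowtie}_{\alpha\in C}\alpha\Big)\ltimes J,
\qquad
M=\pi_{X\cup\hid(C)}(J).
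\]
These expressions return the same tuples $(t,b)$, where $b$ assigns values to $\hid(C)$. The multiplicity in $A$ is $1$. The multiplicity in $M$ is the number of matches that extend $(t,b)$. Let $A'$ and $M'$ be copies in which each hidden variable $y$ is renamed to a fresh variable $y'$, and put
\[
L=(A\bowtie M')\monus(M\bowtie A'),
\qquad
E_C=\pi_X\big(A\setminus\pi_{X\cup\hid(C)}(L)\big).
\]
Then $(t,b,b')\in L^D$ exactly when $M^D(t,b')>M^D(t,b)>0$. So $E_C$ is a rewriting of $q$, and $E_C^D(t)$ counts the values of $b$ that are most likely under a random match extending $t$. If their probability is $\mu$, there are at most $1/\mu$ of them, and $h_{D,t}(\hid(C))\ge\log(1/\mu)$. Let $q^+$ be the lattice intersection of the expressions $E_C$ over all covers.
\end{proof}

\subsection{A lower bound that survives subtraction}

A difference of two large multiplicities may be small, so Claim~2 in the proof of Lemma~\ref{lem:lower} does not extend to \MRAp. Divisibility, however, is preserved.

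\begin{lemma}
\label{lem:divide}
Let $p$ be a prime and $E$ an \MRAp{} expression. Let $\Gamma$ be a finite $p$-group of permutations that map $D$ onto itself and fix the constants of $E$. For a tuple $s$ of values of $D$, let $\kappa(s)$ be the minimum of $[s;F]$ over the sets $F\subseteq D$ that contain all values of $s$. Then $\kappa(s)$ divides $E^D(s)$.
\end{lemma}

\begin{proof}
All indices and orbit sizes are powers of $p$, so an inequality between products of them is a divisibility. We use induction on $E$. A tuple returned by an atom has $\kappa(s)=1$. For $\sigma$, $\uplus$, $\setminus$ and $\monus$, the multiplicity of $s$ is an integer combination of its multiplicities in the operands. For a join, (\ref{eq:join}) gives $\kappa(s_1\cup s_2)\le\kappa(s_1)\kappa(s_2)$. For a projection, split the extensions of $s$ into $\Gamma_s$-orbits. The orbit of $s'$ contributes a multiple of $|\Gamma_s s'|\,\kappa(s')$, and this power of $p$ is at least $\kappa(s)$ by~(\ref{eq:proj}).
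\end{proof}

\begin{theorem}
\label{thm:bounds}
For every nonzero linear polymatroid $h$ on $Y$, every \MRAp{} rewriting of $q$ has worst-case multiplicity $\Omega(N^{\val_q(h)})$. Moreover, $\mult_{q^+}(N)\le N^{\ent(q)}$. In particular,
\[
\lin(q)\le\rho^+(q)\le\ent(q).
\]
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:mode}. For the lower bound let $E$ be a rewriting. Since $\val_q$ is invariant under scaling, we may assume that $h$ is given by subspaces $W_y$ of a space $W$ over $\mathbb F_p$.

Build a database $D$ as follows. For each atom of $q$ and each linear functional $v$ on $W$, include the fact obtained by replacing each hidden variable $y$ with the pair $(y,v|_{W_y})$. These pairs and the output variables are regarded as distinct values, different from the constants of $q$ and $E$. An atom $\alpha$ contributes $p^{h(\hid(\alpha))}$ facts. The tuple $t$ with $t(x)=x$ is an answer of $q$, and hence of $E$.

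A functional $v$ acts on $D$ by $(y,u)\mapsto(y,u+v|_{W_y})$. These permutations form a $p$-group that fixes $t$. If $F\subseteq D$ contains all values of $t$, then the atoms it comes from form a cover $C$. The functional $v$ fixes all values of $F$ exactly when it vanishes on $\sum_{y\in\hid(C)}W_y$. Thus $[t;F]=p^{h(\hid(C))}$. Since $E^D(t)$ is positive, Lemma~\ref{lem:divide} gives $E^D(t)\ge\min_Cp^{h(\hid(C))}$.

Let $b$ and $a$ be the numerator and denominator of $\val_q(h)$. Applying the construction to the direct sum of $j$ copies of the subspaces gives $O(p^{ja})$ facts and multiplicity at least $p^{jb}$. This holds for every $j\ge1$, so $\mult_E(N)=\Omega(N^{b/a})$.
\end{proof}

\subsection{How much can be gained}

The covers of a query can be prescribed freely. Let $\HH$ and $\BB$ be nonempty families of nonempty subsets of $Y$, and suppose that the union of $\HH$ is $Y$. A \emph{transversal} of $\BB$ is a subset of $Y$ that meets all its members. The query $q(\HH,\BB)$ has hidden variables $Y$, and it consists of
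\begin{itemize}
\item for each $e\in\HH$, one atom whose arguments are the variables in $e$;
\item for each minimal transversal $T$ of $\BB$, an output variable $x_T$ and the atoms $R(x_T,y)$ for $y\in T$.
\end{itemize}
When $\HH$ is a graph, we use the same binary relation $R$ in all atoms. Writing $(u,{\tt p},v)$ for $R(u,v)$ then gives a SPARQL pattern with one predicate, to which all the arguments below apply unchanged.

\begin{lemma}
\label{lem:realize}
Let $q=q(\HH,\BB)$. With fractional covers taken by the members of $\HH$,
\[
\rho(q)=\min_{B\in\BB}\rho^*(B),
\qquad
\val_q(h)=\frac{\min_{B\in\BB}h(B)}{\max_{e\in\HH}h(e)}.
\]
\end{lemma}

\begin{proof}
Each $B\in\BB$ meets every transversal, so $B$ contains $\hid(C)$ for some cover $C$. Conversely, for each cover $C$, the set $\hid(C)$ contains a member of $\BB$. Otherwise $Y\setminus\hid(C)$ would contain a minimal transversal $T$, and $x_T$ would not occur in $C$. So any monotone set function has the same minimum on $\BB$ as on the sets $\hid(C)$. The atoms $R(x_T,y)$ affect neither $\rho^*$ nor the denominator, since $y$ lies in a member of $\HH$. Now apply Corollary~\ref{cor:cq}.
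\end{proof}

The ring is the query $q(\HH,\BB)$ in which $\HH$ is the cycle $y_1y_2y_3y_4$ and $\BB$ consists of its two diagonals. Its value of $\rho$ is $2$. If $h\le1$ on the edges, submodularity gives $h(y_1y_3)+h(y_i)\le2$ for $i=2,4$. Hence $2h(y_1y_3)+h(y_2y_4)\le4$, and $\pol\le4/3$. On the other hand, take one basis vector for each edge of the cycle, and let $W_y$ be spanned by the two edges at $y$. Edges then have rank $3$ and diagonals have rank $4$. By Theorem~\ref{thm:bounds}, the optimum for the ring in \MRAp{} is $\Theta(N^{4/3})$.

\begin{theorem}
\label{thm:gain}
Let every atom of $q$ have at most $d$ hidden variables, and let $\rho(q)>0$. Then every \MRAp{} rewriting of $q$ has worst-case multiplicity $\Omega(N^{\max(1,\,\rho(q)/d)})$. Conversely, for all integers $d\ge2$ and $m\ge1$ there is a conjunctive query with atoms of arity at most $d$ such that $\rho=m$ and $\rho^+\le1+m/d$.
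\end{theorem}

\begin{proof}
The linear polymatroid that is $1$ on all nonempty sets has value $1$. The linear polymatroid $h(S)=|S|$ has value at least $\rho(q)/d$, since $|S|\ge\rho^*(S)$. Theorem~\ref{thm:bounds} gives the first claim.

For the second, let $\BB$ consist of disjoint sets $B_1,\dots,B_d$ of size $m$, and let $\HH$ consist of all sets with one element from each $B_i$. Then $\rho=m$. Let $h$ be a polymatroid that is at most $1$ on $\HH$ and at least $\lambda$ on $\BB$. Suppose that $S$ consists of one element from each of $B_1,\dots,B_{i-1}$. Adding all of $B_i$ to $S$ increases $h$ by at least $\lambda-1$. By submodularity, some single element of $B_i$ increases it by at least $(\lambda-1)/m$. After $d$ such steps we reach a member of $\HH$, so $d(\lambda-1)/m\le1$. Thus $\rho^+\le\pol\le1+m/d$.
\end{proof}

In particular, a conjunctive query has a duplicate-free rewriting in \MRAp{} only if it already has one in MRA.

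\subsection{Forests}

We say that the hidden variables of $q$ \emph{form a forest} if the graph on $Y$ that joins two variables whenever they share an atom has no cycle. In that case no atom has more than two hidden variables. Cycles through output variables are allowed.

\begin{theorem}
\label{thm:forest}
If the hidden variables of $q$ form a forest, then $\rho^+(q)=\pol(q)$, which is a computable rational number. The rewriting $q^+$ is optimal in \MRAp{} up to a constant factor.
\end{theorem}

\begin{proof}
The number $\pol(q)$ is the optimum of a linear program: maximize $\lambda$ over the polymatroids with $h(\hid(\alpha))\le1$ for all atoms and $h(\hid(C))\ge\lambda$ for all covers. After scaling, it equals $\val_q(h)$ for some nonzero integer polymatroid $h$. By Theorem~\ref{thm:bounds}, it suffices to construct a linear polymatroid $g\ge h$ that agrees with $h$ on the vertices and edges of the forest.

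Order $Y$ so that each variable has at most one earlier neighbour. We choose subspaces $W_y$ over $\mathbb Q$ in this order. If $y$ has no earlier neighbour, let $W_y$ be a new direct summand of dimension $h(y)$. The required properties are preserved, by subadditivity of $h$.

Suppose that $y$ has the earlier neighbour $u$. Put $i=h(u)+h(y)-h(uy)$, so that $0\le i\le\dim W_u$. Choose an $i$-dimensional subspace $Z$ of $W_u$ in general position. Then, for every set $S$ of earlier variables,
\[
\dim\Big(Z+\sum_{z\in S}W_z\Big)=\min\big(g(S)+i,\ g(S\cup\{u\})\big).
\]
Let $W_y$ be the sum of $Z$ and a new direct summand of dimension $h(uy)-h(u)$. We obtain
\[
g(S\cup\{y\})=\min\big(g(S)+h(y),\ \ g(S\cup\{u\})+h(uy)-h(u)\big).
\]
By induction and submodularity, both terms are at least $h(S\cup\{y\})$. Taking $S=\emptyset$ and $S=\{u\}$ gives $g(y)=h(y)$ and $g(uy)=h(uy)$.
\end{proof}

\subsection{Below the entropic bound}

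The quantity $\ent(q)$ is the entropic bound of Abo Khamis, Ngo and Suciu~\cite{ANS} for a disjunctive Datalog rule whose heads are the sets $\hid(C)$. They prove it asymptotically tight for the output size of such a rule, so one might expect that $\rho^+=\ent$. But a disjunctive rule must account for every match, whereas a rewriting needs only some witness for each answer. Accordingly, Lemma~\ref{lem:mode} involves only the uniform distribution on all matches, and this distribution satisfies additional inequalities.

\begin{theorem}
\label{thm:diamond}
There is a conjunctive query $q$ over one binary relation such that $\rho(q)=3/2$ and $\ent(q)\ge24/19>5/4$, while the optimal worst-case multiplicity in \MRAp{} is $\Theta(N^{5/4})$.
\end{theorem}

\begin{proof}
Let $\HH$ consist of the diamond with edges $ab,ac,ad,bc,bd$ and of a disjoint primed copy. Let
\[
\BB=\{aa',\ bb',\ cd,\ abc,\ abd,\ c'd',\ a'b'c',\ a'b'd'\},
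\]
and put $q=q(\HH,\BB)$. The pairs in $\BB$ have $\rho^*=2$ and the triples have $\rho^*=3/2$. So $\rho(q)=3/2$.

\emph{Upper bound.} Let $h=h_{D,t}$. The atoms that contain $d$ have no other hidden variables than $a$ and $b$. In a uniformly random match extending $t$, the variables $c$ and $d$ are therefore independent given $a$ and $b$. This and submodularity give
\begin{align*}
h(abc)+h(abd)&=h(abcd)+h(ab), & h(acd)+h(a)&\le h(ac)+h(ad),\\
h(abcd)+h(cd)&\le h(acd)+h(bcd), & h(bcd)+h(b)&\le h(bc)+h(bd).
\end{align*}
The sum of these four relations is Ingleton's inequality~\cite{Ingleton}:
\begin{multline*}
h(a)+h(b)+h(cd)+h(abc)+h(abd)\\
\le h(ab)+h(ac)+h(ad)+h(bc)+h(bd).
\end{multline*}
The right side is at most $5\log|D|$. Add the same inequality for the primed copy, and use subadditivity on $aa'$ and $bb'$. This gives $\sum_{B\in\BB}h(B)\le10\log|D|$. Since $\BB$ has eight members, and each contains a set $\hid(C)$, Lemma~\ref{lem:mode} yields $\mult_{q^+}(N)\le N^{5/4}$.

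\emph{Lower bound.} Take twelve basis vectors, labelled with the sets
\[
a,\ \ b,\ \ c,\ \ c,\ \ d,\ \ d,\ \ ac,\ \ ad,\ \ bc,\ \ bd,\ \ abcd,\ \ abcd.
\]
Let $W_y$ be spanned by the vectors whose label contains $y$. Then $a$ and $b$ have rank $5$, every edge has rank $8$, and $cd$, $abc$ and $abd$ have rank $10$. Use an independent copy for the primed variables. The resulting linear polymatroid has value $10/8$, and Theorem~\ref{thm:bounds} applies.

\emph{The entropic bound.} Let $c$ and $d$ be independent uniform bits, and put $a=c\wedge d$ and $b=c\vee d$. Every edge has entropy $3/2$, and $cd$, $abc$ and $abd$ have entropy $2$. Each of $a$ and $b$ has entropy $2-\frac34\log3$, which exceeds $4/5$ because $3^5<2^8$. Take five independent samples, and append the same two fresh uniform bits to all four variables. Now the edges have entropy $19/2$, the sets $cd$, $abc$ and $abd$ have entropy $12$, and $a$ and $b$ each have entropy greater than $6$. With an independent copy for the primed variables, the value is $24/19$.
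\end{proof}

%=====================================================================
\section{Undecidability}
\label{sec:undec}

By Corollary~\ref{cor:cq}, $\rho(q)$ is computable. In this section we show that its equality with $\rho^+(q)$ is undecidable.

A matroid $(Z,\rk)$ is \emph{almost multilinear} if, for every $\varepsilon>0$, there are a linear polymatroid $g$ on $Z$ and an integer $c\ge1$ with $|g(S)-c\rk(S)|\le\varepsilon c$ for all $S\subseteq Z$. It is \emph{almost entropic} if its rank function is. We use the reduction by which Yashfe proves that almost entropic matroids cannot be recognized~\cite[Section~7]{Yashfe}. The matroids and the first property below come from K\"uhne and Yashfe~\cite[Section~9]{KY}.

\begin{fact}[\cite{KY,Yashfe}]
\label{fact}
There are a finitely presented group with undecidable word problem and an algorithm that maps each word $w$ to a finite family of matroids of rank three, with the following properties. If $w\ne1$ in the group, then some member of the family is almost multilinear. If $w=1$, then no member is almost entropic.
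\end{fact}

The two cases match the two sides of Theorem~\ref{thm:bounds}. What remains is to make a single query with binary atoms enforce an entire rank function.

\begin{lemma}
\label{lem:matroid}
From a matroid $M=(Z,\rk)$ of positive rank one can compute a conjunctive query $q_M$ over one binary relation such that $\rho(q_M)=2$ and:
\begin{itemize}
\item[(a)] if $M$ is almost multilinear, then $\lin(q_M)\ge2$;
\item[(b)] if $\ent(q_M)\ge2$, then $M$ is almost entropic.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k=\rk(Z)$. Take new variables $U=\{u_1,\dots,u_{2k}\}$, and write $U_j=\{u_1,\dots,u_j\}$. The \emph{unit sets} are
\begin{itemize}
\item the $k$-element subsets of $U$, and
\item the sets $S\cup U_{k-\rk(S)}$ for $S\subseteq Z$.
\end{itemize}
They are all nonempty, and $Z$ is one of them. Add a variable $\ell_e$ for each unit set $e$, and two further variables $s$ and $s'$. The graph $\HH$ joins $\ell_e$ to every element of $e$, and it joins $s$ to $s'$. The family $\BB$ consists of
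\[
U,\qquad Z\cup U_k,\qquad\text{and}\qquad e\cup\{s\},\ \ \{\ell_e,s\}\quad\text{for each unit set }e.
\]
Put $q_M=q(\HH,\BB)$. No member $B$ of $\BB$ contains an edge, so $\rho^*(B)=|B|$. The smallest members have two elements, and hence $\rho(q_M)=2$.

(a) Given $\varepsilon$, take $g$ and $c$ as in the definition, and extend the family of subspaces as follows. Give each $u_i$ a new direct summand of dimension $c$, and give $s$ one of dimension $ck$. Put $W_{s'}=0$ and $W_{\ell_e}=\sum_{y\in e}W_y$. Every unit set then has rank within $\varepsilon c$ of $ck$. So the edges have rank at most $c(k+\varepsilon)$, and the members of $\BB$ have rank at least $c(2k-\varepsilon)$. Let $\varepsilon$ tend to $0$.

(b) Take entropic polymatroids whose values tend to $\ent(q_M)$, and scale each so that its maximum on the edges is $1$. They are uniformly bounded, since every variable lies on an edge. A limit point is an almost entropic polymatroid $h$ that is at most $1$ on $\HH$ and at least $2$ on $\BB$. We show that $h(S)=\rk(S)/k$ for all $S\subseteq Z$, which proves the claim.

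Let $e$ be a unit set. Since $h(s)\le1$, subadditivity gives $h(e)\ge1$ and $h(\ell_e)\ge1$. For each $y\in e$ we have $h(\ell_ey)\le1$, so adding $y$ to $\ell_e$ does not increase $h$. By submodularity $h(e\cup\{\ell_e\})=1$. Thus
\[
h(e)=1\qquad\text{for every unit set }e.
\]

Call disjoint sets $A$ and $A'$ \emph{independent} if $h(A\cup A')=h(A)+h(A')$. By submodularity, this property passes to subsets of $A$ and $A'$. Since $h(U)\ge2$, every $k$-element subset of $U$ is independent of its complement in $U$. Any set of fewer than $k$ elements of $U$ is therefore independent of any other element of $U$. It follows that $h$ is additive on the subsets of $U$ of size at most $k$. All $k$-element subsets have the same sum $1$, so $h(u_i)=1/k$ for every $i$.

Finally, $h(Z\cup U_k)\ge2$ shows that the unit sets $Z$ and $U_k$ are independent. For $S\subseteq Z$ we conclude that
\[
1=h(S\cup U_{k-\rk(S)})=h(S)+\frac{k-\rk(S)}{k}.\qedhere
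\]
\end{proof}

\begin{theorem}
\label{thm:undec}
It is undecidable whether a conjunctive query $q$ satisfies $\rho^+(q)<\rho(q)$. This holds even for queries over one binary relation with $\rho(q)=2$, and likewise for SPARQL patterns built with AND and SELECT from triple patterns with one fixed predicate.
\end{theorem}

\begin{proof}
Given a word $w$, compute the queries $q_M$ for the matroids of Fact~\ref{fact}, and apply Lemma~\ref{lem:matroid} and Theorem~\ref{thm:bounds}. If $w=1$, then $\rho^+(q_M)\le\ent(q_M)<2$ for every $M$. If $w\ne1$, then $\rho^+(q_M)\ge\lin(q_M)\ge2$ for some $M$. A decision procedure would therefore solve the word problem.
\end{proof}

%=====================================================================
\section{Related Work and Conclusions}
\label{sec:related}

The correspondence between SPARQL, MRA and multiset Datalog is due to Angles and Gutierrez~\cite{AG}, and was developed further with Hern\'andez~\cite{AGH}. Albert~\cite{Albert}, Libkin and Wong~\cite{LW}, and Console, Guagliardo and Libkin~\cite{CGL} compare multiset operators by definability. That duplicate elimination adds expressive power is known from this line of work. Our results measure, query by query and on inputs without duplicates, how far the other operators fall short of it. Paulley and Larson~\cite{PL} study when DISTINCT is redundant in a given query, and Cohen~\cite{Cohen} studies the equivalence of queries that mix set and multiset semantics. Hellings et al.~\cite{HWGG} optimize multiset queries with rewrite rules that need not preserve multiplicities. We are not aware of earlier tight bounds on multiplicities over all rewritings of a query.

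Several of our tools come from the theory of size bounds for joins. Lemma~\ref{lem:guard} and the choice of sizes in Lemma~\ref{lem:lower} follow Atserias, Grohe and Marx~\cite{AGM}. The databases in Theorem~\ref{thm:bounds} are the vector space case of the group construction of Chan and Yeung~\cite{CY}, which is applied to disjunctive rules in~\cite{ANS}. Lanzinger, Merkl and Suciu~\cite{LMS} separate the linear, entropic and polymatroid versions of similar max--min quantities in the setting of width measures. The proof of Theorem~\ref{thm:diamond} uses two known facts about Ingleton's inequality: it follows from one conditional independence, and it is violated by two random bits together with their conjunction and disjunction (see~\cite{Studeny} and the references there).

\medskip

For clonable patterns, the operators of SPARQL admit one optimal substitute for DISTINCT, and for conjunctive patterns its cost can be read off the query. Arithmetic difference can reduce that cost, but no algorithm can tell on which conjunctive patterns it does. This gives a quantitative sense to the view of~\cite{AG} that the multiset operators of SPARQL are better behaved than those of SQL.

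We leave two questions open. The first is whether $\rho^+(q)=\lin(q)$ for every conjunctive query, as it is for forests and for the ring and the two diamonds. The second is which growth rates occur for patterns that are not clonable.

\end{document}
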